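\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\Dist}{\mathscr{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Rel}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\title{Worst-Case Metrics of Top-$k$ Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for every $k$, which metrics are needed to compute the exact metric distortion of a candidate on a top-$k$ profile. For $k\le2$, Sun and Zhu showed that every candidate may be placed at distance $0$ or $1$ from the optimal one. In general, these distances come from a \emph{rigid} sequence of $k+1$ integers, meaning one that its own additive relations determine up to scale. Rigid sequences always suffice, and each of them is the only worst case for some profile. This gives a closed formula for top-$3$ ballots. For full rankings of $n$ candidates, it shows that $n^{(3+o(1))n}$ distance vectors are necessary and sufficient. The construction behind the necessity proof can also encode linear programs. We use it to show that, with full rankings, deciding whether a candidate has distortion at most $3$ is $\mathsf P$-complete, and finding an instance-optimal candidate or lottery is $\mathsf P$-hard.
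\end{abstract}

\noindent\textbf{Keywords:} Metric distortion, Top-$k$ ballots, Biased metrics, $\mathsf P$-completeness

\section{Introduction}

A ranked ballot records which candidates a voter prefers, but not by how much. The \emph{distortion} framework of Procaccia and Rosenschein~\cite{PR06} measures what this omission can cost. In its metric version~\cite{ABEPS18}, voters and candidates are points of an unknown metric space, and voters rank nearer candidates higher. A candidate is judged by its total distance to the voters, relative to that of the best candidate, in the least favorable metric that could have produced the ballots.

Evaluating a candidate therefore means searching a continuum of metrics. Charikar and Ramakrishnan~\cite{CR22} showed that only one vector has to be chosen: the distances from the optimal candidate to the others. Sun and Zhu~\cite{SZ26} went much further for ballots that list at most two candidates. There the vector can be taken to have entries $0$ and $1$, which defines a \emph{subset metric}, and even to have a single $0$ or a single $1$, which defines a \emph{polar metric}. Thus one short list of vectors, fixed before the election, determines the distortion of every candidate on every profile.

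As Sun and Zhu note, this list is inadequate for longer ballots. Two voters are enough to see why. Suppose that $A$ ranks $2\succ1\succ4\succ3$ and $B$ ranks $1\succ3\succ2\succ4$. No subset metric makes candidate $4$ more than $5$ times as costly as the optimum, but the metric in Table~\ref{tab:example} makes it $7$ times as costly. Its distances from the optimal candidate are $(0,1,1,2)$.

\begin{table}[htb]
\centering
\caption{A metric on the line that is consistent with both rankings.}
\label{tab:example}
\begin{tabular}{@{}lcccc@{}}
\toprule
 & Position & Voter $A$ (at $1/2$) & Voter $B$ (at $0$) & Total\\
\midrule
Candidate $1$ & $0$ & $1/2$ & $0$ & $1/2$\\
Candidate $2$ & $1$ & $1/2$ & $1$ & $3/2$\\
Candidate $3$ & $-1$ & $3/2$ & $1$ & $5/2$\\
Candidate $4$ & $2$ & $3/2$ & $2$ & $7/2$\\
\bottomrule
\end{tabular}
\end{table}

One might hope that adding a few such patterns repairs the list for all $k$. One might equally fear that new patterns keep appearing as candidates are added, already for $k=3$. We therefore ask: exactly which metrics can a top-$k$ profile force the adversary to use?

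\subsection{Our results}

Throughout, $1\le k<n$, where $n$ is the number of candidates. Full rankings are the case $k=n-1$. Call a nonzero sequence $0=s_0\le s_1\le\dots\le s_k$ a \emph{rigid shape} if it is determined up to scale by the equations it satisfies among
\[
s_{i-1}=s_i\qquad\text{and}\qquad s_j-s_i=s_{j'}-s_{i'}\quad(i<j<i'<j').
\]
A \emph{rigid vector for $w$} gives the value $s_k$ to candidate $w$, the values $s_0,\dots,s_{k-2}$ to $k-1$ other candidates, and $s_{k-1}$ to all the rest. These vectors are the complete answer.

\begin{theorem}\label{thm:main}
Fix a candidate $w$.
\begin{enumerate}
\item[(a)] On every top-$k$ profile, the distortion of $w$ is attained by a metric whose distances from an optimal candidate form a rigid vector for $w$.
\item[(b)] For every rigid vector $x$ for $w$ and every rational $D>1$, there is a top-$k$ profile on which $w$ has distortion $D$ and, in every metric attaining $D$, the distances from an optimal candidate form a positive multiple of $x$.
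\end{enumerate}
\end{theorem}

So there is a unique minimal list of vectors, up to scale, and its shapes do not depend on $n$. For $k=2$ they are $(0,0,1)$ and $(0,1,1)$, which give the polar metrics. For $k=3$ there are four, and we obtain a closed formula.

\begin{theorem}\label{thm:three}
Consider a top-$3$ profile with $n\ge4$. Let $t_w$ be the fraction of ballots that list $w$, and $\nu_c$ the fraction that start with $c$. Let $\nu_{cc'}$ be the fraction that start with $c$ and $c'$ in either order, and $\mu_{cw}$ the fraction that start with $c$ and omit $w$. Then the distortion of $w$ is
\[
1+2\max_{c,c'}\left(
\frac{1-t_w}{t_w},\
\frac{1-\Pr_v[w\succ_vc]}{1-\nu_c},\
\frac{1-\Pr_v[w\succ_vc\text{ or }w\succ_vc']}{1-\nu_{cc'}},\
\frac{2-t_w-\Pr_v[w\succ_vc]}{1-\mu_{cw}+\Pr_v[w\succ_vc]}
\right),
\]
where $c,c'$ range over distinct candidates other than $w$. Given the ballot frequencies, all $n$ distortions can be computed with $O(n^3)$ arithmetic operations.
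\end{theorem}

Beyond $k=3$ the list grows quickly. Write $F_k$ for the $k$th Fibonacci number, with $F_0=0$ and $F_1=1$.

\begin{theorem}\label{thm:count}
Every rigid shape can be scaled to integers with greatest common divisor $1$. With this scaling, the largest entry that occurs and the number of rigid vectors for a fixed candidate are as follows. The $o(1)$ term is uniform in $n$.
\begin{center}\small
\begin{tabular}{@{}lccccc@{}}
\toprule
$k$ & $1$ & $2$ & $3$ & $4$ & $k\to\infty$\\
\midrule
Largest entry & $1$ & $1$ & $2$ & $4$ & between $F_k$ and $2^{k-1}$\\
\addlinespace
Rigid vectors & $1$ & $n$ & $\binom{n+1}2$ & $13\binom{n-1}3+4\binom{n-1}2+2n-1$ & $\binom{n-1}{k-1}k^{(3+o(1))k}$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

Full rankings thus require $n^{(3+o(1))n}$ vectors, compared with fewer than $2^n$ subset metrics. Some profiles even force the distances from the optimal candidate to be proportional to the Fibonacci numbers. We can also say how much is lost by using subset metrics anyway. Let $\Dist(w)$ be the distortion of $w$, and let $\Dist^{\mathrm{sub}}(w)$ be its distortion over subset metrics alone.

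\begin{theorem}\label{thm:gap}
On every top-$k$ profile, $\Dist(w)-1\le\lceil k/2\rceil\,(\Dist^{\mathrm{sub}}(w)-1)$. The factor $\lceil k/2\rceil$ is the best possible for every $n>k$.
\end{theorem}

Finally, distortion can always be computed by linear programming~\cite{GKM17}. The profiles behind Theorem~\ref{thm:main}(b) give a reduction in the other direction.

\begin{theorem}\label{thm:hard}
Suppose that the input is an explicit list of full rankings, one for each voter. Under logspace reductions:
\begin{enumerate}
\item[(a)] for every fixed rational $D>1$, deciding whether a given candidate has distortion at most $D$ is $\mathsf P$-complete;
\item[(b)] finding a candidate of minimum distortion is $\mathsf P$-hard;
\item[(c)] finding a lottery of minimum distortion is $\mathsf P$-hard.
\end{enumerate}
\end{theorem}

The case $D=3$ is of particular interest, since the standard sufficient conditions for distortion at most $3$ ask for perfect matchings~\cite{MW19,GHS20}. Perfect matching lies in the randomized parallel class $\mathsf{RNC}$~\cite{KUW86}. So unless every problem in $\mathsf P$ has a fast randomized parallel algorithm, no logspace-constructible family of matching tests is both necessary and sufficient.

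\subsection{Related work}

\paragraph{Worst-case distortion.}
With full rankings, the best deterministic guarantee is $3$~\cite{ABEPS18,GHS20}, and lotteries do considerably better~\cite{CRWW24,Shah26,CFH26}. With top-$k$ ballots, the best deterministic guarantee is $\Theta(n/k)$~\cite{Kem20,AFP22}, and Sun and Zhu~\cite{SZ26} found its exact value for $k=2$. These results maximize over profiles, whereas ours concern the exact distortion on a given profile.

\paragraph{Reducing metrics.}
Charikar and Ramakrishnan~\cite{CR22} introduced biased metrics and subset metrics, calling the latter generalized $(0,1,2,3)$-metrics. They proved that subset metrics suffice for three candidates, and named this step as an obstacle to handling more. The work closest to ours is that of Sun and Zhu~\cite{SZ26}, who proved Theorem~\ref{thm:main}(a) for $k\le2$ and gave a top-$3$ profile on which a vector of shape $(0,1,1,2)$ beats all subset metrics. Our Lemmas~\ref{lem:cap} and~\ref{lem:split} extend their Lemmas~4 and~3, respectively. Vectors with three equally spaced values also appear in lower bounds for tournament rules~\cite{LW26}. We know of no earlier description of the necessary vectors for any $k\ge3$.

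\paragraph{Computing distortion.}
Goel, Krishnaswamy and Munagala~\cite{GKM17} compute instance-optimal candidates and lotteries by linear programming. In the utilitarian model, Ebadian et al.~\cite{EFLS} evaluate distortion combinatorially in near-linear time. Linear programming is $\mathsf P$-hard~\cite{DLR79}, and our reduction follows the usual plan of expressing a monotone circuit~\cite{Gol77} by linear constraints. Corollary~\ref{cor:universal} is a universality statement in the spirit of De Loera and Onn~\cite{DO06}.

\paragraph{Additive relations.}
A set of integers that is determined up to an affine map by its relations $a+b=c+d$ is said to have Freiman dimension one. Rigidity is the analogue for sequences, with the four terms required to occupy different positions. Our upper bounds in Theorem~\ref{thm:count} use the linear-algebraic approach to such relations found in Konyagin and Lev~\cite{KL00}.

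\section{Preliminaries}

We follow the model of~\cite{SZ26}. There is a set $\C$ of $n$ candidates and a finite set of voters. A \emph{top-$k$ ballot} lists $k$ distinct candidates in order, and a \emph{profile} contains one ballot per voter. We write $a\succ_vb$ if $v$ lists $a$ and either lists $b$ later or omits it, and $a\succeq_vb$ if $a\succ_vb$ or $a=b$. A pseudometric $d$ on the voters and candidates, which we simply call a metric, is \emph{consistent} with the profile if $a\succ_vb$ implies $d(v,a)\le d(v,b)$. The cost of $a$ is $C_d(a)=\E_v[d(v,a)]$, where $v$ is a uniformly random voter. A candidate of minimum cost is \emph{optimal}.

\begin{definition}[Distortion]
The distortion $\Dist(w)$ of a candidate $w$ is the supremum of $C_d(w)/\min_cC_d(c)$ over consistent metrics, where $0/0=1$ and $z/0=+\infty$ for $z>0$. The distortion of a lottery is defined in the same way, using its expected cost.
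\end{definition}

Let $X=\{x\in\mathbb R^{\C}:\min_ax_a=0\}$. For $x\in X$, put
\[
Y_v(x)=\max_{a\succeq_vb}(x_a-x_b),\qquad
z_{v,a}(x)=\min_{b\,:\,a\succeq_vb}x_b,\qquad
R_a(x)=\frac{\E_v[z_{v,a}(x)]}{\E_v[Y_v(x)]},
\]
where in the last ratio $0/0=0$. The \emph{biased metric} for $x$ has $d(v,a)=Y_v(x)/2+z_{v,a}(x)$, and $d(a,b)=\max(x_a,x_b)$ for distinct candidates. A \emph{subset metric} is the biased metric for an indicator vector $\one_S$ with $S\subsetneq\C$. The candidates outside $S$ are its \emph{cores}.

\begin{lemma}[\cite{CR22}; for top-$k$ ballots, \cite{SZ26}]\label{lem:biased}
For $x\in X$, the biased metric is consistent, every $c$ with $x_c=0$ is optimal in it, and each candidate $a$ has cost ratio $1+2R_a(x)$. Conversely, if $d$ is consistent, $c$ is optimal in $d$, and $x_a=d(a,c)$, then each candidate $a$ has cost ratio at most $1+2R_a(x)$ in $d$.
\end{lemma}

Appendix~\ref{app:biased} recalls the short proof. In particular,
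\[
\Dist(w)=1+2\sup_{x\in X}R_w(x).
\]
The same formula holds for a lottery $p$, with $\sum_ap_az_{v,a}$ in place of $z_{v,w}$. A vector attaining the supremum is a \emph{worst-case vector}.

\section{Reducing to rigid vectors}

\begin{definition}[Shapes]
A \emph{shape} is a real sequence $0=s_0\le s_1\le\dots\le s_k$. Its \emph{gaps} are $\delta_i=s_i-s_{i-1}$ for $1\le i\le k$. A \emph{relation} is one of the following linear forms in $s_1,\dots,s_k$: a \emph{tie} $\delta_i$, or a \emph{balance} $(s_j-s_i)-(s_{j'}-s_{i'})$ with $0\le i<j<i'<j'\le k$. A shape \emph{satisfies} a relation $\ell$ if $\ell(s)=0$. It is \emph{rigid} if it is nonzero and satisfies $k-1$ linearly independent relations.
\end{definition}

In terms of gaps, a balance compares the sums of two runs of consecutive gaps that have at least one gap between them. There are finitely many rigid shapes up to scale.

\begin{definition}[Placements]
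Fix $w$ and an ordering $c_0,\dots,c_{n-2}$ of the other candidates. Define the \emph{level} of each candidate by $\iota(c_i)=\min(i,k-1)$ and $\iota(w)=k$. The \emph{placement} of a shape $s$ is the vector with $x_a=s_{\iota(a)}$. A \emph{rigid vector for $w$} is the placement of a rigid shape under some ordering.
\end{definition}

Only level $k-1$ can hold more than one candidate. When the ordering is fixed, we identify a shape with its placement and write, for instance, $Y_v(s)$. Our first step removes the dependence on $n$.

\begin{lemma}\label{lem:cap}
For every $x\in X$ there is a placement $x'$, under some ordering, with $R_w(x')\ge R_w(x)$.
\end{lemma}

\begin{proof}
If $x_w=0$, then $R_w(x)=0$ and any placement works. Otherwise, replace every $x_a$ by $\min(x_a,x_w)$. This preserves each $z_{v,w}$ and increases no $Y_v$, so we may assume that $x_w$ is a largest entry.

Order the other candidates by increasing value and let $\beta=x_{c_{k-1}}$. Set $x'_w=x_w$, and $x'_a=\min(x_a,\beta)$ for $a\ne w$. This is a placement.

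If $v$ omits $w$, then $z_{v,w}=x_w$ for both vectors. If $v$ lists $w$, then $v$ omits one of $c_0,\dots,c_{k-1}$. Hence $z_{v,w}(x)\le\beta$, and capping values at $\beta$ does not change this minimum. So $z_{v,w}(x')=z_{v,w}(x)$ for every voter.

Now let $a\succ_vb$. If $b=w$, then $x'_a-x'_b\le0$. If $a=w$, then $x'_a-x'_b\le x_w-z_{v,w}(x)\le Y_v(x)$. In all other cases, $x'_a-x'_b\le\max(0,x_a-x_b)\le Y_v(x)$. Thus $Y_v(x')\le Y_v(x)$.
\end{proof}

For $k\le2$, each $Y_v$ is linear once the order of the entries is fixed~\cite{SZ26}. For larger $k$, we show that it suffices to fix the signs of the balances as well.

\begin{lemma}\label{lem:split}
Fix an ordering. Every shape is a finite sum $s=\sum_rs^r$ of rigid shapes such that $Y_v(s)=\sum_rY_v(s^r)$ and $z_{v,a}(s)=\sum_rz_{v,a}(s^r)$ for every top-$k$ ballot $v$ and every candidate $a$.
\end{lemma}

\begin{proof}
Each $z_{v,a}$ is linear on all shapes, since it equals $s_i$ for the lowest level $i$ of a candidate $b$ with $a\succeq_vb$.

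Fix $v$. Call an interval $[i,j]$ with $i<j$ \emph{inverted} if $a\succ_vb$ for some $a$ at level $j$ and $b$ at level $i$. If there is no such interval, then $Y_v$ vanishes on all shapes. Otherwise, $Y_v(s)$ is the largest value of $s_j-s_i$ over the inverted intervals that are maximal under inclusion.

Take two distinct maximal intervals. Neither contains the other, so we can write them as $[i,j]$ and $[i',j']$ with $i<i'$ and $j<j'$. We claim that $j\ne i'$. If $j=i'<k-1$, this level holds one candidate, and transitivity makes $[i,j']$ inverted, contradicting maximality. If $j=i'=k-1$, then $j'=k$, so $v$ lists $w$. Since $[k-1,k]$ is maximal, $v$ lists all of $c_0,\dots,c_{k-2}$ before $w$. This fills the ballot. Hence no candidate at level $k-1$ is listed, and $[i,k-1]$ cannot be inverted. This proves the claim.

The difference $(s_j-s_i)-(s_{j'}-s_{i'})$ is therefore a balance. This is immediate if $j<i'$. If $i'<j$, rewrite it as $(s_{i'}-s_i)-(s_{j'}-s_j)$.

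Given $s$, let $Q$ consist of the shapes $s'$ such that, for every balance $\ell$, we have $\ell(s')\ge0$ if $\ell(s)\ge0$, and $\ell(s')\le0$ if $\ell(s)\le0$. A maximal interval that attains $Y_v$ at $s$ attains it throughout $Q$, so every $Y_v$ is linear on $Q$. The set $Q$ is a pointed polyhedral cone in $\mathbb R^k$ containing $s$. Hence $s$ is a sum of nonzero points on extreme rays of $Q$. Each such point makes $k-1$ independent defining inequalities tight, and all of these inequalities come from ties or balances. So each such point is rigid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\rho$ be the maximum of $R_w$ over the rigid vectors for $w$, of which there are finitely many up to scale. By Lemma~\ref{lem:biased}, it suffices to show that $R_w\le\rho$ on $X$, and we may assume $\rho<\infty$. The inequality $\E_v[z_{v,w}]\le\rho\,\E_v[Y_v]$ holds for rigid vectors, so Lemma~\ref{lem:split} extends it to all placements. Lemma~\ref{lem:cap} completes the proof.
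\end{proof}

With full rankings Lemma~\ref{lem:cap} is not needed, and the argument covers lotteries too.

\begin{corollary}\label{cor:lottery}
With full rankings, every lottery has a worst-case vector that is a permutation of a rigid shape.
\end{corollary}

\begin{proof}
When $k=n-1$, every $x\in X$ is a placement, with a candidate of largest value in the role of $w$. Apply Lemma~\ref{lem:split} as above to the numerator $\sum_ap_a\E_v[z_{v,a}]$.
\end{proof}

\section{Every rigid vector is needed}\label{sec:needed}

Fix $w$ and an ordering $c_0,\dots,c_{n-2}$. For $\lambda>0$, define the \emph{slack} of a profile at $x$ by
\[
H_\lambda(x)=\sum_v\bigl(\lambda Y_v(x)-z_{v,w}(x)\bigr).
\]
Then $\Dist(w)\le1+2\lambda$ exactly when $H_\lambda\ge0$ on $X$. Our profiles have two parts. A large part confines the adversary to placements while treating all of them alike. A small part then charges the adversary for each chosen relation that it violates.

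The large part uses two kinds of ballot. The $n-k$ \emph{sorted} ballots are $(c_0,\dots,c_{k-2},a)$ with $a$ at level $k-1$. A \emph{$w$-first} ballot is any ballot that starts with $w$. For $x\in X$, let
\[
\bar x_a=\min\{x_b:\iota(b)\ge\iota(a)\},\qquad \eta(x)=\max_a(x_a-\bar x_a).
\]
Then $\bar x$ is a placement, $\bar x_w=x_w$, and $\eta(x)=0$ exactly when $x=\bar x$.

\begin{lemma}\label{lem:sort}
Suppose that each sorted ballot is cast at least $M$ times, and that at most $B$ voters cast a ballot that is neither sorted nor $w$-first. Then for all $\lambda>0$ and $x\in X$,
\[
H_\lambda(x)\ge H_\lambda(\bar x)+\bigl(\lambda M-(\lambda+1)B\bigr)\eta(x).
\]
\end{lemma}

\begin{proof}
A sorted ballot has $z_{v,w}(x)=z_{v,w}(\bar x)=x_w$ and $Y_v(\bar x)=0$. If $\eta(x)>0$, write $\eta(x)=x_a-x_b$ with $\iota(b)\ge\iota(a)$. Then $a\ne w$, and a sorted ballot that lists $a$ has $a\succ_vb$, so $Y_v(x)\ge\eta(x)$. The sorted ballots therefore contribute at least $\lambda M\eta(x)$ to $H_\lambda(x)-H_\lambda(\bar x)$.

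A $w$-first ballot has $z_{v,w}=0$ for both vectors and $Y_v(x)\ge x_w=Y_v(\bar x)$, so its contribution is nonnegative. For any other ballot, the bounds $0\le x_a-\bar x_a\le\eta(x)$ give $Y_v(x)\ge Y_v(\bar x)-\eta(x)$ and $z_{v,w}(x)\le z_{v,w}(\bar x)+\eta(x)$.
\end{proof}

For the small part, start from the list $(c_0,\dots,c_{k-1},w)$, with positions numbered $0,\dots,k$. \emph{Swap $i$} exchanges positions $i-1$ and $i$. The \emph{double reversal} for a balance with indices $i<j<i'<j'$ reverses the segments $[i,j]$ and $[i',j']$. In either case, dropping the last entry gives a top-$k$ ballot. On placements, our ballots take the following values.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Ballot & $Y_v(s)$ & $z_{v,w}(s)$\\
\midrule
Sorted & $0$ & $s_k$\\
$w$-first & $s_k$ & $0$\\
Swap $i$ & $\delta_i$ & $s_k$ if $i<k$, and $s_k-\delta_k$ if $i=k$\\
Double reversal & $\max(s_j-s_i,\ s_{j'}-s_{i'})$ & $s_k$ if $j'<k$, and $s_{i'}$ if $j'=k$\\
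\bottomrule
\end{tabular}
\end{center}
The candidates $c_k,\dots,c_{n-2}$ do not affect the last two rows. Only $w$ has a higher level than they do, and if $w$ is listed, the dropped entry is already an omitted candidate at level at most $k-1$.

\begin{lemma}\label{lem:realize}
Let $\Rel$ be a set of relations that some nonzero shape satisfies, and let $\lambda>0$ be rational. There is a top-$k$ profile with $\Dist(w)=1+2\lambda$ whose worst-case vectors for $w$ are exactly the placements of the nonzero shapes satisfying $\Rel$.
\end{lemma}

\begin{proof}
Call a function on shapes \emph{achievable} if it is a nonnegative rational combination of the functions $\lambda Y_v-z_{v,w}$, where $v$ ranges over all ballots. The first two rows of the table show that $-s_k$ and $s_k$ are achievable. Swap $i$ gives a positive multiple of $\delta_i$ minus $s_k$, so $\delta_i$ is achievable. So is $-\delta_i=-s_k+\sum_{j\ne i}\delta_j$. Hence every rational linear form is achievable.

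Since $2\max(\alpha,\beta)=|\alpha-\beta|+\alpha+\beta$, the double reversal for a balance $\ell$ gives $\frac\lambda2|\ell|$ plus a rational linear form. Thus $|\ell|$ is achievable. The same holds for a tie, because $|\delta_i|=\delta_i$. After clearing denominators, we obtain a multiset of ballots whose slack on placements is a positive multiple of $\sum_{\ell\in\Rel}|\ell|$. Let $B$ be its size.

Choose an integer $M>(\lambda+1)B/\lambda$ for which $M(n-k)/\lambda$ is an integer. Add $M$ copies of each sorted ballot and $M(n-k)/\lambda$ copies of a $w$-first ballot. This leaves the slack on placements unchanged. For every other $x\in X$, Lemma~\ref{lem:sort} gives $H_\lambda(x)>H_\lambda(\bar x)\ge0$.

So $H_\lambda\ge0$ on $X$, with equality exactly at the placements satisfying $\Rel$. Where the slack is positive, $R_w<\lambda$. At a nonzero placement the sorted ballots make $\E_v[z_{v,w}]$ positive, so zero slack means $R_w=\lambda$.
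\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $x$ be the placement of a rigid shape $s$. Apply Lemma~\ref{lem:realize} with $\lambda=(D-1)/2$ to the set of all relations that $s$ satisfies. By rigidity, the worst-case vectors are the positive multiples of $x$. If a consistent metric attains $D$, then by Lemma~\ref{lem:biased} its distances from an optimal candidate form a worst-case vector.
\end{proof}

\section{Short ballots and long ballots}

For small $k$, the rigid shapes can be listed by hand, which we do in Appendix~\ref{app:small}.

\begin{lemma}\label{lem:small}
Up to scale, and written as strings of digits, the rigid shapes for $k\le4$ are
\[
\begin{array}{ll}
k=1:&01,\\
k=2:&001,\ 011,\\
k=3:&0001,\ 0011,\ 0111,\ 0112,\\
k=4:&00001,\ 00011,\ 00111,\ 01111,\ 00112,\ 01112,\ 01122,\ 01123,\ 01223,\ 01234.
\end{array}
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
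By Theorem~\ref{thm:main}(a), we need only evaluate $R_w$ on the placements of four shapes. They give the four terms in order.

\emph{Shape $0001$.} The pair $(z_{v,w},Y_v)$ is $(0,1)$ if $v$ lists $w$, and $(1,0)$ otherwise.

\emph{Shape $0111$, with $x_c=0$.} We have $z_{v,w}=1$ unless $w\succ_vc$, and $Y_v=1$ unless $v$ starts with $c$. In the exceptional cases the values are $0$.

\emph{Shape $0011$, with $x_c=x_{c'}=0$.} Similarly, $z_{v,w}=1$ unless $w\succ_vc$ or $w\succ_vc'$, and $Y_v=1$ unless $v$ starts with $c$ and $c'$.

\emph{Shape $0112$, with $x_c=0$.} Here $z_{v,w}$ is $2$ if $v$ omits $w$, is $0$ if $w\succ_vc$, and is $1$ otherwise. Also, $Y_v$ is $2$ if $w\succ_vc$, is $0$ if $v$ starts with $c$ and omits $w$, and is $1$ otherwise.

One pass over the $O(n^3)$ ballot types gives all the statistics involving at most two candidates, since $\Pr_v[w\succ_vc]$ is $t_w$ minus the fraction of ballots listing both, with $c$ earlier. Finally, $\Pr_v[w\succ_vc\text{ or }w\succ_vc']$ is $t_w$ minus the frequencies of $(c,c',w)$ and $(c',c,w)$.
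\end{proof}

We now turn to the size of the list in general.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The columns for $k\le4$ follow from Lemma~\ref{lem:small}, as shown in Appendix~\ref{app:small}.

\emph{Largest entry.} A rigid shape spans the kernel of an integer $(k-1)\times k$ matrix of rank $k-1$ whose rows have Euclidean norm at most $2$. It is proportional to the vector of signed maximal minors, and Hadamard's inequality bounds these by $2^{k-1}$. In the other direction, $(F_0,\dots,F_k)$ is rigid for $k\ge2$: it is determined by $s_1$ through the tie $s_1=s_2$ and the balances $s_{i-2}-s_0=s_i-s_{i-1}$ for $3\le i\le k$.

\emph{Upper bound on the count.} Choose the unordered set $\{c_0,\dots,c_{k-2}\}$ in one of $\binom{n-1}{k-1}$ ways. A placement is then described by $k+1$ labeled coordinates: the values of these candidates, the common value at level $k-1$, and $x_w$. Every relation says that the sum of two coordinates equals the sum of two coordinates, with repetition allowed, so there are at most $(k+1)^4$ possible equations. Any $k-1$ independent ones have a two-dimensional solution space containing the constant vectors. This space has just two rays of nonzero vectors with minimum $0$. So each choice of the set accounts for at most
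\[
2\binom{(k+1)^4}{k-1}\le2\left(\frac{e(k+1)^4}{k-1}\right)^{k-1}=k^{(3+o(1))k}
\]
rigid vectors.

\emph{Lower bound on the count.} Let $k$ be large and $r=\lceil k/\ln k\rceil$. Let $A$ be the set of numbers $F_a+F_b-F_c$, where $a>b>c$ are positive multiples of $4$ and $a\le r-3$. Since $F_{j+4}\ge5F_j$, different triples give different numbers, so $|A|=\Omega(r^3)$. Each such number $y$ satisfies
\[
1<F_c<F_b<F_a<y<F_{r-1}\qquad\text{and}\qquad F_b-F_c=y-F_a.
\]
Insert any $k-r$ elements of $A$, with repetition allowed, into $(F_0,\dots,F_r)$ in sorted order. The result is rigid: the original entries keep their relations, and a balance determines each new entry from them. Its last two entries are $F_{r-1}$ and $F_r$, and its other $k-1$ entries are smaller than $F_{r-1}$.

Choose $k-1$ candidates other than $w$. Give $F_0,\dots,F_{r-2}$ to the first $r-1$ of them in some fixed order, and give each of the other $k-r$ any element of $A$. Give $F_r$ to $w$ and $F_{r-1}$ to everyone else. These choices yield $\binom{n-1}{k-1}|A|^{k-r}$ distinct rigid vectors, each with an entry equal to $1$, and $|A|^{k-r}=k^{(3-o(1))k}$.
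\end{proof}

Subset metrics fall short because a ballot with several inversions is charged for only the largest one in $Y_v(x)$. Cutting $x$ into level sets charges it for all of them.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix $x\in X$, and let $x^\theta$ be the indicator vector of $\{a:x_a>\theta\}$ for $\theta\ge0$. Then $z_{v,w}(x)=\int_0^\infty z_{v,w}(x^\theta)\,d\theta$.

For a voter $v$, let $u_1,\dots,u_k$ be the values of the listed candidates in ballot order, and let $u_{k+1}$ be the least value of an omitted candidate. We have $Y_v(x^\theta)=1$ exactly when $\theta$ lies in the union of the intervals $[u_j,u_i)$ with $i<j$ and $u_j<u_i$. Cover this union by as few of these intervals as possible. No two intervals in the cover share an index. Indeed, if they share their first index or their second, one contains the other. If they come from pairs $(i,j)$ and $(j,l)$, the pair $(i,l)$ replaces both. So the cover has at most $\lfloor(k+1)/2\rfloor=\lceil k/2\rceil$ intervals, each of length at most $Y_v(x)$.

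Let $\rho=\max_SR_w(\one_S)$, which we may assume is finite. Then
\[
\E_v[z_{v,w}(x)]\le\rho\int_0^\infty\E_v[Y_v(x^\theta)]\,d\theta\le\rho\,\lceil k/2\rceil\,\E_v[Y_v(x)],
\]
which proves the inequality.

For tightness, let $h=\lceil k/2\rceil$, number the candidates $1,\dots,n$, and take $w=2h$. For rational $0<\epsilon\le1/2$, let fractions $\epsilon$ and $1-\epsilon$ of the voters report, respectively, the first $k$ entries of
\[
(2,1,\ 4,3,\ \dots,\ 2h,2h-1)\qquad\text{and}\qquad(1,\ 3,2,\ 5,4,\ \dots,\ 2h-1,2h-2,\ 2h).
\]
For $x_i=\min(\lfloor i/2\rfloor,h)$, the first ballot has $Y_v=1$, while the second has $Y_v=0$ and $z_{v,w}=h$. So $R_w(x)\ge h(1-\epsilon)/\epsilon$.

Now consider a subset metric in which $w$ is not a core, as otherwise $R_w=0$. If some $i>2h$ is a core, the first ballot prefers $w$ to it. If not, some core $i<2h$ is followed by a non-core $i+1$, and one of the two ballots prefers $i+1$ to $i$. In both cases $\E_v[Y_v]\ge\epsilon$, so $\rho\le1/\epsilon$. Letting $\epsilon\to0$ shows that no factor below $h$ is valid.
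\end{proof}

\section{Hardness for full rankings}

In this section $n=k+1$. Relations can express any homogeneous linear system with integer coefficients. We write such a system in nonnegative variables $u_1,\dots,u_m$, with each side of each equation a sum of variables. Terms may repeat and a side may be empty. Let $\err(u)$ be the sum, over the equations, of the absolute difference between the two sides.

\begin{lemma}\label{lem:encode}
From such a system one can construct in logarithmic space an integer $k>m$ and a set $\Rel$ of relations, which contains the tie $\delta_k$ and no balance using index $k$, with the following properties. Write $u(s)=(\delta_1,\dots,\delta_m)$ and $\Psi(s)=\sum_{\ell\in\Rel}|\ell(s)|$. Then $\Psi(s)\ge\err(u(s))$ for every shape $s$, and $s\mapsto u(s)$ is a linear bijection from the shapes satisfying $\Rel$ to the nonnegative solutions of the system.
\end{lemma}

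\begin{proof}
Lay out the gaps from left to right. Begin with one gap for each variable, followed by a \emph{spacer} gap. Then, for each side of each equation, add a run with one gap per term, followed by a spacer. For an empty side, the run consists of one \emph{null} gap.

Let $\Rel$ say that every spacer and every null gap is $0$, that the gap of each term equals the gap of its variable, and that the two runs of each equation have equal sums. Because of the spacers, the conditions of the last two kinds are balances, and none uses index $k$. By the triangle inequality, the error in an equation is at most the sum of $|\ell(s)|$ over the relations belonging to its two runs. These sets of relations are disjoint for different equations, so $\Psi\ge\err$. Finally, each nonnegative solution extends in exactly one way to gaps satisfying $\Rel$.
\end{proof}

Together with Lemma~\ref{lem:realize}, this shows that the set of worst cases can be as complicated as the feasible region of a linear program.

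\begin{corollary}\label{cor:universal}
Let $A$ be an integer matrix for which the cone $\{u\ge0:Au=0\}$ is nonzero. There is a full-ranking profile and a candidate of distortion exactly $3$ whose worst-case vectors, together with $0$, form a linearly isomorphic cone.
\end{corollary}

For hardness we must also keep the number of voters polynomial. We reduce from the monotone circuit value problem, which is $\mathsf P$-complete under logspace reductions~\cite{Gol77}. An instance is an acyclic circuit whose nodes are true inputs, false inputs, and AND and OR gates with two incoming wires each. The task is to find the value of an output node $o$, which has no outgoing wire.

\begin{lemma}\label{lem:circuit}
From a monotone circuit one can construct in logarithmic space a system as above with the following properties. If the output is true, there is a nonnegative solution with $u_1=1$. If the output is false, then $\err(u)\ge u_1$ for all $u\ge0$, and the only nonnegative solution is $0$.
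\end{lemma}

\begin{proof}
Take a variable for each node and each wire, with $u_1=u_o$. We think of these as demands flowing back from the output. For each node $g\ne o$, require that $u_g$ equal the sum of the variables of its outgoing wires. For an AND gate $g$ with incoming wires $e,e'$, require $u_g=u_e$ and $u_g=u_{e'}$. For an OR gate, require $u_g=u_e+u_{e'}$. For a false input, require $u_g=0$.

If the output is true, set $u_o=1$ and work backwards, letting each true OR gate pass its whole demand to a true predecessor. No false node receives positive demand, so all equations hold.

Suppose that the output is false. Let $Z$ be the set of false nodes, and let $E$ be the set of wires with both ends in $Z$. A false AND gate has an incoming wire in $E$, and both incoming wires of a false OR gate are in $E$. So for each $g\in Z$, the value $u_g$ is at most the total on the wires of $E$ entering $g$, plus the errors in its gate or input equations. For $g\in Z\setminus\{o\}$, the value $u_g$ is at least the total on the wires of $E$ leaving $g$, minus the error in its outgoing equation. Summing each family of inequalities and subtracting gives $u_o\le\err(u)$. In particular, a solution has $u_o=0$, and working backwards shows that all its variables vanish.
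\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemmas~\ref{lem:circuit} and~\ref{lem:encode} to a circuit, and put $\Phi=2\Psi-\delta_1$. If the output is true, some shape has $\delta_k=0$ and $\Phi=-1$. If it is false, then $\Phi\ge\Psi>0$ on all nonzero shapes.

\emph{The profile.} Take four copies of the double reversal for each balance in $\Rel$. Subtracting the sum of their functions $Y_v$ from $\Phi$ leaves a linear form $\sum_i\alpha_i\delta_i$, whose coefficients are integers of absolute value at most $G=2|\Rel|+1$. Add $\alpha_i+G$ copies of swap $i$ for each $i$. The resulting multiset $\pi$ has polynomial size $B$, and on placements
\[
\sum_{v\in\pi}Y_v(s)=\Phi(s)+Gs_k.
\]
Every ballot in $\pi$ prefers $c_0$ to $w$ and has $z_{v,w}(s)\le s_k$, with equality if $\delta_k=0$.

Our profile consists of $T$ copies of $\pi$, of $U-TB$ sorted ballots, and of $W$ copies of the ranking $(w,c_0,\dots,c_{k-1})$. We will choose polynomially bounded positive integers $T,U,W$ with
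\begin{equation}\label{eq:params}
\lambda(U-TB)>(\lambda+1)TB,\qquad\text{where }\lambda=\frac U{TG+W}.
\end{equation}
All multiplicities are obtained by counting and by arithmetic on polynomially bounded integers, so the construction takes logarithmic space.

On placements, $H_\lambda\ge\lambda T\Phi$, with equality if $\delta_k=0$. If the output is true, the slack is therefore negative somewhere. If it is false, then~\eqref{eq:params} and Lemma~\ref{lem:sort} make the slack positive at every nonzero $x\in X$. Write $\Dist(w)=1+2\lambda_w$. This distortion is attained, by Theorem~\ref{thm:main}(a), so
\begin{equation}\label{eq:dichotomy}
\lambda_w>\lambda\ \text{ if the output is true},\qquad\lambda_w<\lambda\ \text{ if it is false}.
\end{equation}

\emph{Part (a).} Write $(D-1)/2=\alpha/\beta$ with positive integers $\alpha,\beta$. Take $T=1$, $U=\alpha N$ and $W=\beta N-G$, where $N$ is a sufficiently large constant multiple of $B+G$. Then $\lambda=\alpha/\beta$ and~\eqref{eq:params} holds, so $\Dist(w)\le D$ exactly when the output is false. Since $\mathsf P$ is closed under complement, this proves hardness. For membership, check for each $c$ that no consistent metric has $C_d(w)-D\,C_d(c)\ge1$. This is a linear program of polynomial size.

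\emph{Part (b).} Let $r=20B$, and take
\[
T=2r+1,\qquad U=r(r+1)G,\qquad W=r^2G.
\]
Then $\lambda=r/(r+1)=W/U$ lies in $[1/2,1)$, and $TB\le U/10$. Hence~\eqref{eq:params} holds.

We first compute the distortion of $c_0$. If $x_c=0$, a voter with $c_0\succ_vc$ has $z_{v,c_0}=0$ and $Y_v\ge x_{c_0}$, while any other voter has $z_{v,c_0}\le x_{c_0}$. Exactly $W$ voters prefer $w$ to $c_0$, and at most $TB<W$ voters prefer any other given candidate to $c_0$. As there are $U+W$ voters, $R_{c_0}\le W/U$ on $X$. The subset metric whose only core is $w$ attains this bound. So $\Dist(c_0)=1+2\lambda$.

For $a\notin\{c_0,w\}$, the subset metric whose only core is $c_0$ gives
\[
R_a\ge\frac{U+W-TB}{W+TB}>1>\lambda.
\]
By~\eqref{eq:dichotomy}, the unique candidate of minimum distortion is $c_0$ if the output is true, and $w$ if it is false.

\emph{Part (c).} Use the profile from part (b). Its $w$-first ballots give $\lambda_w\le U/W<\infty$, and the subset metric whose only core is $c_0$ gives $\lambda_w\ge U/(W+TB)\ge10/11$. We show that every optimal lottery elects $w$ with probability
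\[
p^*=\frac\lambda{\lambda+\lambda_w}.
\]
This suffices, since by~\eqref{eq:dichotomy} the output is true exactly when $p^*<1/2$.

In the subset metric whose only core is $w$, every $a\ne w$ has $R_a\ge W/U=\lambda$. Using this metric and a worst-case vector for $w$, we see that a lottery electing $w$ with probability $p$ has distortion at least $1+2\max\bigl(p\lambda_w,(1-p)\lambda\bigr)$. This expression has its unique minimum, $1+2p^*\lambda_w$, at $p=p^*$.

It remains to attain that value. Elect $w$ with probability $p^*$ and $c_0$ otherwise. Since $(1-p^*)/p^*=\lambda_w/\lambda$, we need to show that every $x\in X$ satisfies
\begin{equation}\label{eq:lottery}
H_{\lambda_w}(x)\ge\frac{\lambda_w}\lambda\sum_vz_{v,c_0}(x).
\end{equation}
If $x_w=0$, this follows from $R_{c_0}(x)\le\lambda$. Otherwise $x_c=0$ for some $c\ne w$, and $\sum_vz_{v,c_0}(x)\le TB\,x_{c_0}\le U\eta(x)/10$, because $\bar x_{c_0}=0$. Applying Lemma~\ref{lem:sort} with $\lambda_w$, and using $H_{\lambda_w}(\bar x)\ge0$, we get
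\[
H_{\lambda_w}(x)\ge(8\lambda_w-1)\frac{U\eta(x)}{10}\ge2\lambda_w\frac{U\eta(x)}{10}.
\]
Since $1/\lambda\le2$, this proves~\eqref{eq:lottery}.
\end{proof}

\section{Discussion}

A balance needs four distinct indices, and a top-$2$ shape has only three. This explains why the reduction to polar metrics stops at $k=2$. A closed formula exists for every fixed $k$, but Theorem~\ref{thm:count} shows that it soon becomes very long. We do not know the exact growth rate of the largest entry of a rigid shape, whose base lies between the golden ratio and $2$.

All our necessity results are per profile. They leave room for a much smaller family of metrics to determine the worst case over all profiles. Likewise, Theorem~\ref{thm:hard} concerns exact answers. The two cases in~\eqref{eq:dichotomy} may be exponentially close, and we leave open whether approximating distortion to inverse-polynomial accuracy is also $\mathsf P$-hard.

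Finally, Corollary~\ref{cor:lottery} covers lotteries only for full rankings, because Lemma~\ref{lem:cap} uses the fact that a single candidate is being evaluated. Which vectors are needed for lotteries when $3\le k<n-1$?

\section*{AI Disclosure}

This paper, including its proofs, was written by Claude, an AI model. No argument relies on computer calculation, and none has been formally verified.

\appendix

\section{Proof of the biased-metric reduction}\label{app:biased}

The argument below is that of~\cite{CR22,SZ26}.

\begin{proof}[Proof of Lemma~\ref{lem:biased}]
The distances $\max(x_a,x_b)$ satisfy the triangle inequality on $\C$. From $0\le z_{v,a}\le x_a\le Y_v+z_{v,a}$ we obtain
\[
|d(v,a)-d(v,b)|\le d(a,b)\le d(v,a)+d(v,b).
\]
Hence sending each voter or candidate to its vector of distances to $\C$, with the maximum norm, realizes all the prescribed distances. If $a\succ_vb$, transitivity gives $z_{v,a}\le z_{v,b}$, so the metric is consistent. If $x_c=0$, then $z_{v,c}=0$ for all $v$. So $c$ is optimal with cost $\E_v[Y_v]/2$, and the cost ratio of $a$ is $1+2R_a(x)$.

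Conversely, let $d$ be consistent and $x_a=d(a,c)$. For $a\succeq_vb$,
\[
x_a\le d(v,a)+d(v,c)\le d(v,b)+d(v,c)\le x_b+2d(v,c).
\]
This shows both $Y_v\le2d(v,c)$ and $d(v,a)-d(v,c)\le z_{v,a}$. Averaging gives $\E_v[Y_v]\le2C_d(c)$ and $C_d(a)-C_d(c)\le\E_v[z_{v,a}]$. The bound follows, also when a denominator vanishes.
\end{proof}

\section{Rigid shapes for \texorpdfstring{$k\le4$}{k <= 4}}\label{app:small}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
A shape with exactly $j$ positive gaps is rigid if and only if the balances it satisfies have rank $j-1$ after the other gaps are set to $0$. In particular, every shape with one positive gap is rigid. These give the strings of $0$s and $1$s.

For $k\le2$ there are no balances. For $k=3$ the only balance is $\delta_1=\delta_3$, which adds the gap vector $(1,0,1)$.

For $k=4$, write the gaps as $(a,b,c,d)$. The five balances are
\[
a=c,\qquad a=d,\qquad b=d,\qquad a+b=d,\qquad a=c+d.
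\]
With two positive gaps, they give $(0,1,0,1)$, $(1,0,0,1)$ and $(1,0,1,0)$. With three positive gaps, we need two independent equations. If $a=0$, only $b=d$ is possible, and if $d=0$, only $a=c$ is possible. The cases $b=0$ and $c=0$ give $(1,0,1,1)$ and $(1,1,0,1)$, respectively. With four positive gaps, we need three equations. The equation $a+b=d$ is then compatible only with $a=c$, and $a=c+d$ only with $b=d$. So the first three equations must hold, giving $(1,1,1,1)$. Taking partial sums yields the listed shapes.
\end{proof}

To count the placements of a shape, assign its entries that are smaller than $s_{k-1}$ to distinct candidates other than $w$. Put $m=n-1$. The totals for $k=1,2,3$ are $1$, $1+m=n$ and $1+\binom m2+2m=\binom{n+1}2$. For $k=4$, the ten shapes contribute, in the order listed,
\[
1,\quad\binom m3,\quad\binom m2,\quad m,\quad\binom m2,\quad m,\quad3\binom m3,\quad3\binom m3,\quad2\binom m2,\quad6\binom m3,
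\]
for a total of $13\binom m3+4\binom m2+2m+1$.

\end{document}
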